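# The Exact Minimax Variance for a Two Dimensional Sinusoid among Many Others

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the dominant component of a two dimensional (2-D) sinusoidal model on an $M\times N$ grid, where $\log(MN)=o(\min\{M,N\})$. The other components may be arbitrarily many, but their total amplitude is bounded. Their frequencies differ from the dominant one by at least $\kappa_1\log(MN)/M$ in the first coordinate and $\kappa_2\log(MN)/N$ in the second. The errors are independent and Gaussian, with a known variance profile. We show that the usual least squares rates can be attained if and only if $\kappa_1+\kappa_2>1$. In that case the local asymptotic minimax covariance is the Cramér–Rao bound of an explicit convex part of the image, whose boundary is given by elliptic integrals. A one component weighted least squares estimator attains it. Below the threshold we find the optimal exponent of convergence. We also solve the problem when separation is required in only one of the two coordinates.

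**Key Words and Phrases:** Two dimensional sinusoidal model; weighted least squares estimators; minimax lower bound; spectral leakage; potential theory.

**AMS Subject Classifications:** 62F12, 62C20, 62M15.

## 1 Introduction

We consider the multicomponent 2-D sinusoidal model

$$y(m,n)=g(m,n;\theta)+h(m,n)+X(m,n);\qquad m=1,\dots,M;\ n=1,\dots,N, \tag{1}$$

where $\theta=(A,B,\mu,\lambda)^\top$ and

$$g(m,n;\theta)=A\cos(m\mu+n\lambda)+B\sin(m\mu+n\lambda),\qquad h(m,n)=\sum_{j=2}^p g(m,n;\theta_j).$$

The $X(m,n)$ are independent errors, and $(A^2+B^2)^{1/2}$ is called the amplitude of a component. The problem is to estimate the dominant component $\theta$ when $p$ and $\theta_2,\dots,\theta_p$ are unknown.

Kundu and Grover [6] proposed weighted least squares estimators (WLSEs) for this model. The first step of their sequential method fits one sinusoid and ignores $h$. Their Theorem 8 states that this step has the same limit law as when $h$ is absent, and they recommend the method for large $p$. That theorem keeps $p$ and the frequencies fixed, as does the theory of least absolute deviation estimators of Roy et al. [10]. We ask how far such a conclusion can be extended. If $p$ is unrestricted, how close can the other frequencies come, and what accuracy is then possible for any estimator?

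The closest earlier results are one dimensional, with $n$ observations and frequency gap $\Delta$. Moitra [7] found the sharp threshold for stable recovery when all pairs of frequencies are separated. Batenkov et al. [1] allow the other components to cluster and obtain minimax rates under bounded noise, with constants depending on $p$. Ding et al. [2] treat a model close to ours, with arbitrarily many minor components of positive amplitude and small total mass. They prove that ESPRIT has frequency error $O((n\Delta)^{-3/2})$, up to logarithms, when $n\gtrsim\Delta^{-5/3}$. Their lower bound $n^{-3/2-o(1)}$ does not involve $\Delta$. In other sampling models, Price and Song [8] and Wang et al. [15] showed by filtering that a gap exceeding $1/n$ by logarithmic factors is sufficient. None of these results gives the critical gap or the minimax variance when the other components are unrestricted in number and spacing.

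Our aim is to determine both. Write the gaps as

$$\Delta_1=\kappa_1\frac{\log(MN)}{M},\qquad \Delta_2=\kappa_2\frac{\log(MN)}{N}. \tag{2}$$

For Gaussian errors, and with the total amplitude of $h$ bounded, the main contributions are as follows. (a) The least squares rates are attainable exactly when $\kappa_1+\kappa_2>1$ if both gaps are imposed, and exactly when $\min\{\kappa_1,\kappa_2\}>1$ if each component need respect only one of them. (b) Above the threshold, no estimator has smaller local minimax risk than an efficient estimator based on an explicit convex region $\mathcal A$ of the image. Outside $\mathcal A$, components of vanishing total amplitude can imitate a change of $\theta$. (c) A one component WLSE attains this bound, constant included. (d) At and below the threshold we obtain the optimal exponent.

The conflict between leakage and noise in choosing a window is classical; see Dolph [3] and Harris [5]. Elliptic integrals like ours occur in the asymptotics of prolate functions (Slepian [12]) and of optimal filters (Shen and Strang [11]). The duality between linear estimators and least favourable perturbations follows Donoho [4]. To our knowledge, the region $\mathcal A$ and the matching bounds are new.

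Section 2 defines the estimators and Section 3 states the theorems. Section 4 shows that continuity of the weight does not control leakage, so that Theorem 8 of [6] needs a stronger hypothesis. Section 5 evaluates the bound and Section 6 concludes. The theorems are proved in two appendices.

## 2 Weighted Least Squares Estimators

Fix $\eta\in(0,\pi/2)$ and let $\Omega=[\eta,\pi-\eta]^2$. Given weights $w_{mn}\ge0$, which may depend on $M$ and $N$, the WLSE $\widehat\theta$ minimizes

$$Q(\theta)=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N w_{mn}\big(y(m,n)-g(m,n;\theta)\big)^2 \tag{3}$$

over $\mathbb R^2\times\Omega$. As in [6], $A$ and $B$ can be eliminated explicitly, which leaves a two dimensional search whatever the value of $p$.

All limits are taken along a sequence with $M,N\to\infty$ and $\log(MN)=o(\min\{M,N\})$. We write

$$\ell=\tfrac12\log(MN),\qquad \boldsymbol D_0=\operatorname{diag}\{1,1,M,N\},\qquad \boldsymbol D=(MN)^{1/2}\boldsymbol D_0 .$$

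Fix $\theta^0=(A^0,B^0,\mu^0,\lambda^0)^\top$ with amplitude $\rho^0>0$ and frequency in the interior of $\Omega$. Put $c^0=A^0-iB^0$. For a function $f$ on $[0,1]^2$ define

$$\boldsymbol\Gamma[f]=\int_0^1\!\!\int_0^1 f(s,t)\operatorname{Re}\big(P\overline P^{\top}\big)\,ds\,dt,\qquad P=P(s,t)=(1,\,-i,\,ic^0s,\,ic^0t)^\top .$$

This is the matrix (12) of [6] for the weight $f$. For real $u\neq0$, the function $u^\top P$ is affine and not identically zero. Hence $\boldsymbol\Gamma[f]$ is positive definite whenever $f\ge0$ and $\int f>0$.

## 3 Large Sample Bounds

We use the following assumptions.

**Assumption 1:** All frequencies lie in $\Omega$. The amplitudes of the components of $h$ sum to at most $R$. Those whose frequencies lie in any one axis-parallel rectangle with sides $2\ell/M$ and $2\ell/N$ sum to at most $r$. Here $R>0$ and $0<r<\rho^0$ are constants.

The bound by $r$ says that the first component is dominant. It is automatic if $R\le r$.

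**Assumption 2:** $X(m,n)=\sigma(m/M,n/N)Z(m,n)$, where the $Z(m,n)$ are i.i.d. with mean zero and variance one. The function $\sigma$ is known, Riemann integrable, and lies between two positive constants.

This covers i.i.d. errors, and also a known central block of outliers with larger variance, as in the experiments of [6].

**Assumption 3:** For constants $\kappa_1,\kappa_2>0$ and the gaps (2), one of the following two conditions is imposed on all $j\ge2$.

- Type I: $|\mu_j-\mu|\ge\Delta_1$ and $|\lambda_j-\lambda|\ge\Delta_2$.
- Type II: $|\mu_j-\mu|\ge\Delta_1$ or $|\lambda_j-\lambda|\ge\Delta_2$.

Type I is a quantitative form of Assumption 6 of [6] for the first component. No separation among the components of $h$ is required. Let $\mathcal H(\theta)$ be the set of all $h$, with any $p\geq 1$, that satisfy Assumptions 1 and 3.

The answer is expressed through

$$\Phi(k)=\int_k^1\sqrt{\frac{u^2-k^2}{1-u^2}}\,du,\qquad 0\le k\le1 .$$

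We have $\Phi(0)=1$, $\Phi(1)=0$ and $\Phi'(k)=-\int_0^{\pi/2}k(\cos^2\varphi+k^2\sin^2\varphi)^{-1/2}d\varphi$. Thus $\Phi$ is strictly decreasing and concave. On the unit square put

$$H(s,t)=\begin{cases}\kappa_1\Phi(|2s-1|)+\kappa_2\Phi(|2t-1|)&\text{for Type I},\\ \min\{\kappa_1\Phi(|2s-1|),\ \kappa_2\Phi(|2t-1|)\}&\text{for Type II}.\end{cases}$$

This function is concave. Its maximum $H_0$ equals $\kappa_1+\kappa_2$ for Type I and $\min\{\kappa_1,\kappa_2\}$ for Type II. When $H_0>1$, define

$$\mathcal A=\{(s,t):H(s,t)>1\},\qquad \boldsymbol V=2\,\boldsymbol\Gamma[\sigma^{-2}1_{\mathcal A}]^{-1}.$$

The matrix $\boldsymbol V$ is the limiting Cramér–Rao bound for Gaussian errors when $h=0$ and only the points with $(m/M,n/N)\in\mathcal A$ are observed.

A *loss* is a bounded function $L:\mathbb R^4\to[0,\infty)$ whose sublevel sets are closed, convex and symmetric about the origin. The local maximum risk of a sequence of estimators $T$ is

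$$\mathcal R(T,L)=\lim_{a\to\infty}\ \liminf_{M,N}\ \sup_{|\boldsymbol D(\theta-\theta^0)|\le a}\ \sup_{h\in\mathcal H(\theta)}\mathbb E_{\theta,h}L\big(\boldsymbol D(T-\theta)\big).$$

**Theorem 1:** Suppose Assumptions 1–3 hold and the errors are Gaussian. Let $T$ be any sequence of estimators.

(a) If $H_0>1$, then $\mathcal R(T,L)\ge\int L\,dN_4(\boldsymbol 0,\boldsymbol V)$ for every loss $L$.

(b) If $H_0\le1$, then $\mathcal R(T,L)=1$ for $L(z)=1\{|z_j|>b\}$, for every $b>0$ and $j=1,\dots,4$.

Both statements remain true if $h$ is restricted to have at most $p_{MN}$ components, provided $p_{MN}/\log^2(MN)\to\infty$.

**Proof:** See Appendix A. ∎

**Theorem 2:** Suppose Assumptions 1–3 hold and $H_0>1$. There are nonnegative weights, depending only on $M,N,\kappa_1,\kappa_2,\sigma$ and the type of separation, with the following property. For all sequences $\theta=\theta_{MN}\to\theta^0$ and $h=h_{MN}\in\mathcal H(\theta)$,

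$$\boldsymbol D(\widehat\theta-\theta)\to N_4(\boldsymbol 0,\boldsymbol V)\quad\text{in distribution}.$$

**Proof:** See Appendix B. ∎

Theorem 2 does not need Gaussian errors. Since it holds along all sequences, the WLSE gives equality in Theorem 1(a) for every continuous loss. Its weights approach $\sigma^{-2}1_{\mathcal A}$ in mean. This limit vanishes near the four corners of the image, whereas the weights of [6] are bounded away from zero.

When the least squares rates are lost, a WLSE still comes arbitrarily close to the best exponent.

**Theorem 3:** Suppose Assumptions 1–3 hold and $H_0\le1$. Let $\epsilon>0$.

(a) There are nonnegative weights such that, along all sequences as in Theorem 2,
$$\boldsymbol D_0(\widehat\theta-\theta)=o_P\big((MN)^{-H_0/2+\epsilon}\big).$$

(b) If the errors are Gaussian, then for every sequence of estimators $T$ and $j=1,\dots,4$,
$$\liminf_{M,N}\ \sup_{\theta,h}\ \mathbb P_{\theta,h}\Big\{\big|[\boldsymbol D_0(T-\theta)]_j\big|\ge(MN)^{-H_0/2-\epsilon}\Big\}\ge\frac12 .$$
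The supremum is over $|\boldsymbol D_0(\theta-\theta^0)|\le(MN)^{-H_0/2}$ and $h\in\mathcal H(\theta)$.

**Proof:** See Appendix B for (a) and Appendix A for (b). ∎

## 4 General Continuous Weights

The weights in Theorem 2 are built to have very small Fourier transforms beyond the gaps. Theorem 8 of [6] is stated for every continuous weight function with values in $(0,1]$. The following example shows that it fails in this generality, even for two fixed components.

**Example:** Take $M=N$, $p=2$ and i.i.d. errors. Fix the parameters with $A_2\ne0$, $\mu_2\ne\mu$ and $\lambda_2\ne\lambda$. Let $N_j=2^{j^2}$ and $w_{mn}=w(m/N,n/N)$, where

$$w(s,t)=\frac12+\sum_{j\ge2}\frac{j!}{N_j}\cos\Big(N_j\big[(\mu_2-\mu)s+(\lambda_2-\lambda)t\big]\Big).$$

Then $1/3<w<2/3$, and $w$ is Hölder continuous of every order less than one. However, $\boldsymbol D(\widehat\theta-\theta)$ is not bounded in probability.

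**Proof:** In the coordinates $\boldsymbol D_0\theta$, the second derivatives of $Q$ are $O_P(1)$ uniformly near the true value. Boundedness in probability would therefore force $\partial Q/\partial A=O_P(1/N)$ at the true value. There,

$$\frac{\partial Q}{\partial A}=-\frac2{N^2}\sum_{m,n}w_{mn}h(m,n)\cos(m\mu+n\lambda)+O_P(1/N).$$

Take $N=N_j$. By the product formulas for cosines, the $j$-th term of $w$ contributes $-(A_2/2+o(1))\,j!/N_j$. The constant and the earlier terms contribute $O((j-1)!/N_j)$, by summation by parts in $m$. The later terms are uniformly $o(j!/N_j)$. Hence $N_j|\partial Q/\partial A|\to\infty$ in probability, a contradiction. ∎

## 5 Numerical Values of the Bound

Let $\sigma$ be constant and $H_0>1$. Since $\mathcal A$ is symmetric about both central lines of the square, a Schur complement gives the minimax variance of $M^{3/2}N^{1/2}(\widehat\mu-\mu)$ as

$$V_{33}=\frac{2\sigma^2}{(\rho^0)^2\iint_{\mathcal A}(s-\frac12)^2\,ds\,dt}.$$

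For the whole square this would be the classical value $24\sigma^2/(\rho^0)^2$. The minimax variance is strictly larger for all finite $\kappa_1,\kappa_2$.

For Type I, $\mathcal A$ is an oval around the centre when $H_0$ is slightly above one. It reaches all four sides once $\kappa_1,\kappa_2>1$, and then only the corners are lost. For Type II, $\mathcal A$ is the central rectangle with sides $k_i=\Phi^{-1}(1/\kappa_i)$, and the classical variance is multiplied by $k_1^{-3}k_2^{-1}$. Table 1 uses the identity $\Phi(k)=\mathsf E-k^2\mathsf K$, where $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals of modulus $\sqrt{1-k^2}$.

| $\kappa$ | 1.18 | 1.49 | 2.36 | 4.92 | 12.57 |
|---|---|---|---|---|---|
| Area of $\mathcal A$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
| Variance ratio | 100 | 16 | 4 | 1.78 | 1.23 |

Table 1: Ratio of the minimax frequency variance to the classical bound, for Type II with $\kappa_1=\kappa_2=\kappa$.

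## 6 Conclusions

With bounded total amplitude and Gaussian errors, an unrestricted number of other components at the gaps (2) has the same effect on the local minimax risk as losing the data outside $\mathcal A$. A single weighted fit is then asymptotically minimax, so estimating the other components cannot improve the worst case risk.

The results are asymptotic and concern only the dominant component. The optimal weights require $\kappa_1,\kappa_2$ and $\sigma$, and their construction ends with a diagonal argument, so we make no finite sample claim. The lower bounds use a growing number of components. The minimax variance under a tighter bound on $p$ than that of Theorem 1 is not determined here.

## Appendix A

Put $x_m=2m/M-1$. For functions on these points let $\langle G,v\rangle=M^{-1}\sum_{m=1}^M G(x_m)\overline{v(x_m)}$, with norm $\|\cdot\|_M$. We use the extended maximum principle and the two-constants theorem for subharmonic functions; see Ransford [9].

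**Lemma 1:** Let $0<k<1$ and $\mathcal E_k=[-k,k]\cup\{x\in\mathbb R:|x|\ge1\}$. There is a continuous function $U=U_k$ on $\mathbb C$, harmonic off $\mathcal E_k$, with the following properties.

(i) $U\le0$ on $\mathbb R$, $U=0$ on $[-k,k]$, and $U(x)=-\Phi(k)$ for real $|x|\ge1$.

(ii) $U(z)=|\operatorname{Im}z|+O(1)$ on $\mathbb C$, and $U(z)=k|\operatorname{Im}z|+O(|z|^2)$ near $0$.

(iii) $|U(x+ib)-U(x)|\le3\sqrt b$ for real $x$ and $0\le b\le1$.

(iv) $U(z)=\int_0^\infty\log|1-z^2/t^2|\,\nu(dt)$, where $\nu(dt)=\pi^{-1}\sqrt{(t^2-k^2)/(t^2-1)}\,1_{\mathcal E_k}(t)\,dt$.

**Proof:** In the upper half-plane, with principal square roots, let

$$q(z)=\frac{\sqrt{z-k}\,\sqrt{z+k}}{\sqrt{z-1}\,\sqrt{z+1}},\qquad U(z)=\operatorname{Im}\int_0^zq(\zeta)\,d\zeta .$$

Extend $U$ by continuity and by $U(\bar z)=U(z)$. It is even. The boundary values of $q$ are positive in the interior of $\mathcal E_k$, and equal $-i|q|$ on $(k,1)$ and $i|q|$ on $(-1,-k)$. This gives (i). Part (ii) follows from $q(z)=1+O(|z|^{-2})$ at infinity and $q(0)=k$. Part (iii) follows from $|q(x+ib)|^2\le1+1/b$.

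The upward derivative of $U$ on the real line is $\operatorname{Re}q$, which vanishes on the two gaps. So $U$ is harmonic across them, and its distributional Laplacian is $2\pi\nu$. The integral in (iv) has the same Laplacian and is bounded above by $O(1+|z|)$. Subtracting $U$ from it leaves a harmonic function with such an upper bound, which must be affine. This function is even and vanishes at $0$, so it is zero. ∎

For $C>1$, let $\mathcal S(K,C,S)$ be the set of finite sums $E(x)=\sum_j a_je^{i\xi_jx}$ with real $K\le|\xi_j|\le CK$ and $\sum|a_j|\le S$.

**Lemma 2:** Let $K,M\to\infty$.

(a) Let $0<k<1$. Let $G$ be piecewise continuous on $[-1,1]$, with $|G|\le1$, and zero on a neighbourhood of $[-k,k]$. For some constant $C$ there are $E\in\mathcal S(K,C,e^{K\Phi(k)})$, with $O(K)$ terms, such that $\|G-E\|_M\to0$.

(b) Let $\delta>0$. Let $G=1$, or $G(x)=(e^{id(x+1)/2}-1)/d$ with $0<d\le1$. For some constant $C$ and all large $K$, uniformly in $d$, there is $E\in\mathcal S(K,C,e^{(1+\delta)K})$ with $\|G-E\|_M\le e^{-K/\delta}$.

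**Proof:** Restricted to the points $x_m$, the set $\mathcal S(K,C,S)$ is compact and convex. By separation, there is $v$ with $\|v\|_M\le1$ such that the distance from $G$ to this set is

$$\operatorname{dist}=\operatorname{Re}\langle G,v\rangle-S\varepsilon,\qquad\text{where}\quad \varepsilon=\max_{K\le|\xi|\le CK}|f(\xi)|,\quad f(z)=\frac1M\sum_m\overline{v(x_m)}\,e^{izx_m}. \tag{4}$$

The function $f$ is entire and $|f(z)|\le e^{|\operatorname{Im}z|}$.

(a) Since $\operatorname{dist}\ge0$, (4) gives $\varepsilon\le e^{-K\Phi(k)}$. Choose $b\in(k,1)$ with $G=0$ near $[-b,b]$. Let $\mathfrak g(z)=|\operatorname{Im}\arccos(z/k)|$, the Green function of $\mathbb C\setminus[-k,k]$ with pole at infinity. Near zero, $\mathfrak g(z)=|\operatorname{Im}z|/k+O(|z|^2)$. Fix $C$ so large that $k+1/(k\mathfrak g(C))\le b$, and consider

$$K^{-1}\log|f(Kz)|-U_k(z)-\mathfrak g(z)/\mathfrak g(C).$$

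This function is subharmonic off $\mathcal E_k$ and bounded above. It is nonpositive on $[-k,k]$ because $|f|\le1$ on $\mathbb R$. It is nonpositive on $1\le|x|\le C$ by the bound on $\varepsilon$, and on $|x|\ge C$ because $\Phi(k)\le1$. By the extended maximum principle it is nonpositive everywhere. Evaluating it at $z/K$ and using Lemma 1(ii), we obtain

$$\limsup|f(z)|\le e^{b|\operatorname{Im}z|}\qquad\text{for every fixed }z\in\mathbb C .$$

The measures $M^{-1}\sum_m\overline{v(x_m)}\delta_{x_m}$ on $[-1,1]$ have total variation at most one. By the last display and the Paley–Wiener–Schwartz theorem, each of their weak limit points is supported in $[-b,b]$. Hence $\langle G',v\rangle\to0$ for every continuous $G'$ vanishing on $[-b,b]$. We can make $\limsup\|G-G'\|_M$ arbitrarily small with such a $G'$. Therefore $\langle G,v\rangle\to0$, and $\operatorname{dist}\to0$.

It remains to reduce the number of terms. The approximant is a convex combination of functions $Se^{i\vartheta}e^{i\xi x}$. Let $J=\lceil e^2CK\rceil$. By Carathéodory's theorem, a convex combination of $2J+1$ of these functions has the same first $J$ Taylor coefficients at zero. On $[-1,1]$ the two combinations differ by at most $2S(CK)^J/J!\le2e^{K-J}\to0$.

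(b) On $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$, the harmonic function $\operatorname{Re}\sqrt{1-z^2}$ is at least $|\operatorname{Im}z|$, as the substitution $z=\sin\zeta$ shows. Thus $\log|f(Kz)|-K\operatorname{Re}\sqrt{1-z^2}$ is subharmonic and nonpositive there. On the part $1\le|x|\le C$ of the boundary it is at most $\log\varepsilon$.

Given $\beta\in(0,1)$, choose $C$ so that this part has harmonic measure at least $1-\beta$ from every point with $|z|\le1/2$. For $K\ge2$ the two-constants theorem gives $|f(z)|\le e^{K+1}\varepsilon^{1-\beta}$ on $|z|\le1$. Now $\langle G,v\rangle$ equals $f(0)$ or $(e^{id/2}f(d/2)-f(0))/d$. By Cauchy's estimate and (4),

$$\operatorname{dist}\le C_1e^K\varepsilon^{1-\beta}-e^{(1+\delta)K}\varepsilon$$

with an absolute constant $C_1$. The right side is nonnegative, so $\varepsilon^\beta\le C_1e^{-\delta K}$. It follows that $\operatorname{dist}\le C_1^{1/\beta}\exp\{K-\delta K(1-\beta)/\beta\}$. A sufficiently small $\beta$ completes the proof. ∎

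Call a pair of positive numbers $(\kappa_1',\kappa_2')$ *admissible* if both inequalities $\kappa_i'>\kappa_i$ hold (Type I), or if at least one holds (Type II). In both cases

$$H(s,t)=\inf_{\text{admissible}}\big\{\kappa_1'\Phi(|2s-1|)+\kappa_2'\Phi(|2t-1|)\big\}. \tag{5}$$

Write $\phi^0=m\mu^0+n\lambda^0$ and $x_n'=2n/N-1$. For an admissible pair, $c\in\mathbb C$ and $E_i\in\mathcal S(\kappa_i'\ell,C,S_i)$, consider

$$\operatorname{Re}\big[c\,E_1(x_m)E_2(x_n')e^{i\phi^0}\big]. \tag{6}$$

This is a sum of sinusoids of total amplitude at most $|c|S_1S_2$, with frequencies of the form $(\mu^0+2\xi/M,\ \lambda^0+2\xi'/N)$. For large $M,N$ these frequencies lie in $\Omega$, and they satisfy Assumption 3 for every $\theta$ with $|\boldsymbol D_0(\theta-\theta^0)|\le1$. Hence a sum of a fixed number of functions (6) eventually belongs to $\mathcal H(\theta)$, provided its total amplitude tends to zero.

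**Proof of Theorem 1:** Let $\mathcal B$ be a finite union of disjoint closed rectangles in $\{H<1\}$, none of which meets the lines $s=1/2$ or $t=1/2$. The set $\{H=1\}$ has area zero. So we can choose $\mathcal B$ with $\mathcal B^c\setminus\{H>1\}$ of arbitrarily small area.

Let $I\times I'$ be one of the rectangles. Apply (5) at its corner nearest the centre. We obtain an admissible pair and numbers $0<k_1<\min_I|2s-1|$ and $0<k_2<\min_{I'}|2t-1|$ with

$$\kappa_1'\Phi(k_1)+\kappa_2'\Phi(k_2)<1 .$$

Apply Lemma 2(a) to $1_I(s)$ and $s1_I(s)$, as functions of $x=2s-1$, with $K=\kappa_1'\ell$. Do the same for $I'$ with $K=\kappa_2'\ell$. Multiply the approximants and add over the rectangles. This gives a vector $\boldsymbol E(m,n)$ of four exponential sums such that

$$\frac1{MN}\sum_{m,n}\big|\boldsymbol E(m,n)-(1_{\mathcal B}P)(m/M,n/N)\big|^2\to0 .$$

Each entry has $O(\ell^2)$ terms, and the moduli of its coefficients sum to $o(e^\ell)=o(\sqrt{MN})$.

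For fixed $u\in\mathbb R^4$ set

$$\theta_u=\theta^0+\boldsymbol D^{-1}u,\qquad h_u=-(MN)^{-1/2}\operatorname{Re}\big[u^\top\boldsymbol E\,e^{i\phi^0}\big].$$

The total amplitude of $h_u$ tends to zero. Thus, eventually, $h_u\in\mathcal H(\theta_u)$ and $h_u$ has at most $p_{MN}$ components. Taylor's formula gives, uniformly in $m,n$,

$$g(m,n;\theta_u)-g(m,n;\theta^0)=(MN)^{-1/2}\operatorname{Re}\big[u^\top Pe^{i\phi^0}\big]+O\big((MN)^{-1}\big).$$

So the mean of $y$ under $(\theta_u,h_u)$ differs from its mean under $(\theta^0,0)$ by

$$(MN)^{-1/2}\,1_{\mathcal B^c}\operatorname{Re}\big[u^\top Pe^{i\phi^0}\big]$$

plus a remainder whose sum of squares tends to zero. Under $(\theta^0,0)$, the Gaussian log likelihood ratio is therefore

$$u^\top\zeta_{MN}-\tfrac12u^\top\boldsymbol Ju+o_P(1),\qquad \zeta_{MN}\to N_4(\boldsymbol 0,\boldsymbol J),\qquad \boldsymbol J=\tfrac12\boldsymbol\Gamma[\sigma^{-2}1_{\mathcal B^c}].$$

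Here the terms containing $e^{2i\phi^0}$ average to zero, by approximation with step functions and summation of geometric series.

The Hájek–Le Cam theorem [13, Theorem 3.11.5] states that under such an expansion, with $\boldsymbol J$ nonsingular, any estimators $\widehat u$ and any loss $L$ satisfy

$$\sup_{F\subset\mathbb R^4\text{ finite}}\ \liminf\ \max_{u\in F}\mathbb E_uL(\widehat u-u)\ge\int L\,dN_4(\boldsymbol 0,\boldsymbol J^{-1}).$$

With $\widehat u=\boldsymbol D(T-\theta^0)$, the left side is at most $\mathcal R(T,L)$. Now let $\mathcal B$ exhaust $\{H<1\}$ in area. If $H_0>1$, then $\boldsymbol J^{-1}\to\boldsymbol V$, which proves (a). If $H_0\le1$, then $\boldsymbol J\to\boldsymbol0$ and $(\boldsymbol J^{-1})_{jj}\ge1/J_{jj}\to\infty$, which proves (b). ∎

**Proof of Theorem 3(b):** Let $d=2(MN)^{-H_0/2-\epsilon}$ and $\theta'=\theta^0+d\boldsymbol D_0^{-1}e_j$, where $e_j$ is the $j$-th unit vector. Then

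$$g(m,n;\theta')-g(m,n;\theta^0)=d\operatorname{Re}\big[c\,G_1(x_m)G_2(x_n')e^{i\phi^0}\big],$$

where $c\in\{1,-i,c^0\}$ and $G_1,G_2$ have the forms in Lemma 2(b).

Choose an admissible pair and $0<\delta<\min\{\kappa_1',\kappa_2'\}$ with $(1+\delta)(\kappa_1'+\kappa_2')<H_0+2\epsilon$. Lemma 2(b), with $K=\kappa_i'\ell$, gives $E_i$ within distance $e^{-\ell}$ of $G_i$. Let $h=-d\operatorname{Re}[cE_1E_2e^{i\phi^0}]$. Its total amplitude tends to zero, so eventually $h\in\mathcal H(\theta')$.

The squared Euclidean distance between the means of $y$ under $(\theta',h)$ and $(\theta^0,0)$ is $O(MNd^2e^{-2\ell})=O(d^2)$. The total variation distance between the two Gaussian laws thus tends to zero. Their values of $[\boldsymbol D_0\theta]_j$ differ by $d$. Under one of them, the error of $T$ in this coordinate is at least $d/2$ with probability at least $1/2-o(1)$. ∎

## Appendix B

We first construct the weights, using the same function $U_k$. Below, $C$ and $c$ denote positive constants that may change from line to line, and $\|\alpha\|$ is the distance from $\alpha$ to $2\pi\mathbb Z$.

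**Lemma 3:** Let $0<k<1$ and $\tau\ge1/k$. There is an entire function $W$ of exponential type at most $2\tau$, positive on $\mathbb R$, such that

$$|\log W(x)-2\tau U_k(x)|\le C\sqrt\tau+C\log(1+|x|),\qquad x\in\mathbb R .$$

**Proof:** We use the standard device of placing zeros at quantiles of the measure $\nu$. Let $\Lambda(t)=\tau\nu([0,t])$, and let $t_j$ be the first point with $\Lambda(t_j)=j$. Define $F(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. The product converges because $\Lambda(t)=O(\tau t)$. The density of $\nu$ is at most $1/\pi$ on $[0,k]$, so $t_1>1/\tau$. With $L_z(t)=\log|1-z^2/t^2|$, Lemma 1(iv) gives

$$\log|F(z)|-\tau U_k(z)=-\int_0^{1/\tau}L_z\,d\Lambda+\int_{1/\tau}^\infty L_z\,d\big(\lfloor\Lambda\rfloor-\Lambda\big).$$

Suppose $|\operatorname{Im}z|\ge1/\tau$, and put $b=2\log(1+\tau|z|)$. Since $|1\pm z/t|\ge|\operatorname{Im}z|/|z|$, we have $|L_z(t)|\le b$ for $t\ge1/\tau$, and $|L_z(t)|\le b+2\log(1/(\tau t))$ for $t\le1/\tau$. The first integral is thus at most $b+2$ in absolute value.

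The function $e^{2L_z}$ is quadratic in $t^{-2}$, so $L_z$ has at most two monotone pieces. Its variation on $[1/\tau,\infty)$ is at most $4b$. Integration by parts bounds the second integral by $5b$. Hence

$$\big|\log|F(z)|-\tau U_k(z)\big|\le12\log(1+\tau|z|)+2,\qquad|\operatorname{Im}z|\ge1/\tau .$$

As $|F(z)|\le F(i|z|)$, Lemma 1(ii) shows that $F$ has type at most $\tau$. Take $W(z)=F(z+i/\tau)F(z-i/\tau)$ and apply Lemma 1(iii). ∎

**Lemma 4:** Let $0<k<1$, and let $\psi\ge0$ be continuous with compact support in $(-k,k)$. As $K,M\to\infty$, there are $v_1,\dots,v_M\ge0$ with $\max_m|v_m-\psi(x_m)|\to0$ and

$$\sup_{\|\alpha\|\ge2K/M}\Big|\frac1M\sum_{m=1}^Mv_m\Big(\frac mM\Big)^je^{-im\alpha}\Big|=o\big(e^{-K\Phi(k)}\big),\qquad j=0,1 .$$

**Proof:** Choose $a\in(0,k)$ with $\psi$ supported in $[-a,a]$. Since $\Phi(a)>\Phi(k)$, there is $\delta\in(0,1-a)$ such that $(1-\delta)U_a(x)\le-\Phi(k)$ for all real $|x|\ge1-\delta$. Take $W$ from Lemma 3 for $U_a$, with $2\tau=(1-\delta)K$. For $|u|\le a$ define the probability density

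$$b_u(x)=\frac{W(x)S(x-u)}{\int W(x')S(x'-u)\,dx'},\qquad S(x)=\Big(\frac{\sin\delta x}{\delta x}\Big)^{2\lfloor K/2\rfloor}.$$

For large $K$ the numerator is integrable and entire of type at most $K$. By the Paley–Wiener theorem, the Fourier transform of $b_u$ vanishes outside $(-K,K)$.

Integrating over an interval of length $1/K$ in $[-a,a]$ with endpoint $u$ shows that the denominator is at least $e^{-C\sqrt K}$. For fixed $\epsilon>0$ and $J$, we have $S(x)\le Ce^{-cK}(1+|x|)^{-J}$ when $|x|\ge\epsilon$ and $K$ is large. Thus, for each fixed $\epsilon>0$ and large $K$, uniformly in $u$,

$$b_u(x)\le e^{(1-\delta)KU_a(x)-cK}(1+|x|)^{-4},\qquad|x-u|\ge\epsilon. \tag{7}$$

Since $U_a\le0$ on $\mathbb R$, the density $b_u$ concentrates at $u$, uniformly in $u$. Let $f_0=\int\psi(u)b_u\,du$. There are then positive numbers $\epsilon_K\to0$ with $\sup_x|\int_{-\infty}^x(f_0-\psi)|\le\epsilon_K^2$. Put

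$$f(x)=\frac1{2\epsilon_K}\int_{x-\epsilon_K}^{x+\epsilon_K}f_0(x')\,dx',\qquad v_m=f(x_m).$$

Then $f\ge0$ and $f\to\psi$ uniformly. By (7) with $\epsilon=1-\delta-a$,

$$f(x)\le Ce^{-K\Phi(k)-cK}(1+|x|)^{-4},\qquad|x|\ge1. \tag{8}$$

The Fourier transforms of $f$ and $xf$ vanish outside $(-K,K)$. Poisson summation therefore gives

$$\sum_{m\in\mathbb Z}f(x_m)(m/M)^je^{-im\alpha}=0\qquad\text{for }\|\alpha\|\ge2K/M,\ j=0,1 .$$

The sum over $1\le m\le M$ is the negative of the sum over the remaining $m$. These have $|x_m|\ge1$, and (8) gives the result. ∎

For an array of weights define

$$\mathcal W_{ab}(\alpha,\beta)=\frac1{MN}\sum_{m,n}w_{mn}\Big(\frac mM\Big)^a\Big(\frac nN\Big)^be^{-i(m\alpha+n\beta)}.$$

Its *leakage* $\varepsilon_{MN}$ is the supremum of $|\mathcal W_{ab}(\alpha,\beta)|$ over $a+b\le1$ and over all $(\alpha,\beta)$ that satisfy both of $\|\alpha\|\ge\Delta_1$, $\|\beta\|\ge\Delta_2$ (Type I), or at least one of them (Type II). We say that nonnegative weights *converge to* $w$ if they are uniformly bounded and

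$$\frac1{MN}\sum_{m,n}|w_{mn}-w(m/M,n/N)|\to0 .$$

**Lemma 5:** Let $0<\gamma<H_0$ and $w=\sigma^{-2}1_{\{H>\gamma\}}$. There are weights converging to $w$ with $\varepsilon_{MN}=o((MN)^{-\gamma/2})$.

**Proof:** The set $\{H>\gamma\}$ is convex, so $w$ is Riemann integrable. Take a lower step function for $w$ on a fine grid, keeping only the cells in the interior of this set, and replace the indicator of each cell by a product of continuous cutoffs. This approximates $w$ arbitrarily well in $L^1$ by finite sums

$$\sum\psi_1(2s-1)\psi_2(2t-1)\le\sup w,$$

where each $\psi_i\ge0$ is continuous and each product is supported in one of the cells.

For each product, look at the corner of its cell farthest from the centre. By continuity there are $k_1,k_2\in(0,1)$ such that $\psi_i$ is supported in $(-k_i,k_i)$ and $H(\frac{1+k_1}2,\frac{1+k_2}2)>\gamma$. Apply Lemma 4 to $\psi_i$ with $K=\kappa_i\ell$, noting that $\Delta_1=2\kappa_1\ell/M$ and $\Delta_2=2\kappa_2\ell/N$. Multiply the two resulting sequences.

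The transform $\mathcal W_{ab}$ of this product factorizes. For Type I both factors obey the bound of Lemma 4. For Type II one of them does and the other is bounded. In either case the leakage is $o(e^{-\gamma\ell})$.

Adding the finitely many products, we obtain the following for each integer $J$ and all sufficiently late $(M,N)$: there are weights bounded by $1+\sup w$, at mean distance at most $1/J$ from $w$, with leakage at most $e^{-\gamma\ell}/J$. Let $J\to\infty$ slowly enough. ∎

**Lemma 6:** Suppose Assumptions 1–3 hold and the weights converge to a Riemann integrable $w\geq0$ with $u_0=\int w>0$. Along any sequences $\theta\to\theta^0$ and $h\in\mathcal H(\theta)$,

$$\boldsymbol D_0(\widehat\theta-\theta)=\big(\boldsymbol\Gamma[w]+o_P(1)\big)^{-1}\big\{(MN)^{-1/2}\zeta_{MN}+O(\varepsilon_{MN})\big\}$$

with probability tending to one, where $\zeta_{MN}\to N_4(\boldsymbol 0,2\boldsymbol\Gamma[w^2\sigma^2])$.

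**Proof:** We begin with two uniform estimates. Approximating $w(s,t)s^at^b$ by step functions and summing geometric series gives, for $a+b\le2$,

$$\lim_{C\to\infty}\ \limsup_{M,N}\ \sup_{\max\{M\|\alpha\|,N\|\beta\|\}\ge C}|\mathcal W_{ab}(\alpha,\beta)|=0. \tag{9}$$

For uniformly bounded real constants $a_{mn}$ we also have

$$\sup_{\alpha,\beta}\Big|\frac1{MN}\sum_{m,n}a_{mn}X(m,n)e^{-i(m\alpha+n\beta)}\Big|=o_P(1). \tag{10}$$

To see this, expand the squared modulus of the sum by lags, as in Walker [14]. The zero lag has expectation $O(MN)$. At each of the $O(MN)$ other lags the products of errors are uncorrelated with mean zero, so their sum has expected modulus $O(\sqrt{MN})$. The second moment of the left side of (10) is thus $O((MN)^{-1/2})$.

*Consistency.* Let $\omega_1$ be the true frequency. For a trial frequency $\omega=(\mu',\lambda')\in\Omega$ and trial coefficient $z=A'-iB'$, put

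$$Y(\omega)=\frac2{MN}\sum_{m,n}w_{mn}y(m,n)e^{-i(m\mu'+n\lambda')}.$$

Sums of two points of $\Omega$ stay away from $2\pi\mathbb Z^2$. So (9) gives

$$Q=Q_0-\operatorname{Re}\big(\bar zY(\omega)\big)+\tfrac12\big(u_0+o(1)\big)|z|^2$$

uniformly, where $Q_0$ does not depend on $(z,\omega)$. Write $c_j=A_j-iB_j$ for the true coefficients, with $j=1$ for the dominant component. By (9), (10) and the bound $R$,

$$Y(\omega)=\sum_{j=1}^pc_j\mathcal W_{00}(\omega-\omega_j)+o_P(1)$$

uniformly on $\Omega$. In particular $\sup|Y|=O_P(1)$. Hence $\widehat\omega$ maximizes $|Y|$ up to $o_P(1)$, and $\widehat z=Y(\widehat\omega)/u_0+o_P(1)$.

The components of $h$ in the rectangle of Assumption 1 centred at $\omega$ contribute at most $ru_0+o(1)$ to $|Y(\omega)|$. The other components of $h$ contribute $o(1)$, by (9). Let $v=\operatorname{diag}\{M,N\}(\omega-\omega_1)$. By (9), there is $C$ such that

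$$\sup_{|v|\ge C}|Y(\omega)|\le\tfrac12(r+\rho^0)u_0+o_P(1).$$

On $|v|\le C$, Assumption 3 and (9) give, uniformly,

$$Y(\omega)=c^0\iint w(s,t)e^{-i(v_1s+v_2t)}\,ds\,dt+o_P(1).$$

The modulus of the main term is continuous and attains its maximum $\rho^0u_0$ only at $v=0$. Since $r<\rho^0$, we get $\widehat v\to0$ and $\widehat z\to c^0$ in probability. That is, $\boldsymbol D_0(\widehat\theta-\theta)=o_P(1)$.

*Expansion.* Differentiate with respect to the coordinates $\boldsymbol D_0\theta$. Near the true value, the derivatives of $g$ up to order three are uniformly bounded, and those of $Q$ are uniformly $O_P(1)$. At the true value, $\nabla g=\operatorname{Re}[Pe^{i(m\mu+n\lambda)}]$, with $c_1$ in place of $c^0$ in $P$. By (9) and (10),

$$\nabla^2Q=\frac2{MN}\sum_{m,n}w_{mn}\big\{\nabla g\nabla g^\top-(h+X)\nabla^2g\big\}=\boldsymbol\Gamma[w]+o_P(1).$$

By consistency, the same holds uniformly on the segment from $\theta$ to $\widehat\theta$. Also

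$$-\nabla Q(\theta)=\frac2{MN}\sum_{m,n}w_{mn}X\nabla g+\frac2{MN}\sum_{m,n}w_{mn}h\nabla g .$$

Call the first term $(MN)^{-1/2}\zeta_{MN}$. The covariance of $\zeta_{MN}$ tends to $2\boldsymbol\Gamma[w^2\sigma^2]$, and the Lindeberg theorem applies because $w_{mn}\sigma\nabla g$ is bounded. The second term is a linear combination of the values $\mathcal W_{ab}(\pm\omega_j\pm\omega_1)$, with $j\ge2$ and $a+b\le1$. The moduli of its coefficients sum to $O(R)$, so it is $O(\varepsilon_{MN})$.

With probability tending to one, $\widehat\theta$ is an interior point and $\nabla Q(\widehat\theta)=0$. Integrating the Hessian along the segment gives the assertion. ∎

**Proof of Theorem 2:** Use Lemma 5 with $\gamma=1$. Then $\varepsilon_{MN}=o((MN)^{-1/2})$, and $w=\sigma^{-2}1_{\mathcal A}$ satisfies $w^2\sigma^2=w$. By Lemma 6, the limit law of $\boldsymbol D(\widehat\theta-\theta)$ is normal with mean zero and covariance $2\boldsymbol\Gamma[w]^{-1}=\boldsymbol V$. ∎

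**Proof of Theorem 3(a):** Use Lemma 5 with $\max\{0,H_0-2\epsilon\}<\gamma<H_0$. Since $\gamma<1$, Lemma 6 gives $\boldsymbol D_0(\widehat\theta-\theta)=o_P((MN)^{-\gamma/2})$. ∎
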